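# The Optimal Sketch for Asymmetric Set Overlap Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric hashing compresses a stored set and estimates its overlap with a query that is known in full. We find the smallest mean square error (MSE) that any such scheme can reach near given set sizes and overlap, including the leading constant, for all sketch lengths from superlogarithmic to linear. The optimal sketch points to a random subset of the universe that holds a prescribed number of stored elements. Our lower bound draws the query one coordinate at a time. The same argument gives a single-letter formula for the local minimax variance in the classical problem of estimating a parameter from one compressed sample and uncompressed side information.

## 1 Introduction

Let $X,Y\subseteq[D]=\{1,\dots,D\}$, where $X$ is a stored set and $Y$ is a query. We want the overlap $|X\cap Y|$, which together with the set sizes determines the Jaccard similarity $J=|X\cap Y|/|X\cup Y|$. A database keeps only a short sketch of each stored set, but it has no need to compress the query. This setting is called *asymmetric hashing*. Three lines of work bear on how accurate it can be.

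**Better sketches:** MinHash [4] records the first element of a set under each of several random permutations. Its variants keep fewer bits per hash [13], correlate the permutations [6, 14], or store parities to improve accuracy at high similarity [15].

**Better estimators for a fixed sketch:** The Minner paper [1] shows that comparing a MinHash sketch with the full query is more accurate than comparing two sketches. It derives a maximum likelihood estimator for this purpose, and leaves the sketch unchanged.

**Limits on sketches:** Pagh, Stöckel and Woodruff [17] prove lower bounds on summaries for set intersection, up to unspecified constant factors. For the simpler task of counting one set, Pettie and Wang [18] find the best product of memory and variance within a class of mergeable sketches.

These results leave open which sketch is best for asymmetric hashing, and what its error is. We answer both questions, with no restriction on the sketch or the estimator.

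### 1.1 Related Work

The usual benchmark for accuracy per bit is $b$-bit minwise hashing.

**Theorem 1** (Li and König [13], sparse limit). *Keeping $b$ bits from each of $K$ independent MinHash values gives an unbiased estimator of $J$ with variance $\frac{1-J}{K}\big(J+\frac1{2^b-1}\big)$.*

Our question is a sparse version of an older problem in statistics. One party observes $X_1,\dots,X_N$ and sends a message of limited rate. A second party observes correlated data $Y_1,\dots,Y_N$ and estimates a parameter of the joint law.

Zhang and Berger [20] and Han and Amari [10] constructed estimators for this problem. Ahlswede and Burnashev [2] expressed the minimax risk through a limit over unbounded block lengths. The survey [11] proves converses at zero rate. To our knowledge, no general single-letter formula, meaning one that involves a single pair $(X_1,Y_1)$, was known at positive rates.

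A gap appears even for a correlation $\rho$ estimated from $B$ nats. Hadar, Liu, Polyanskiy and Shayevitz [8] give a one-way scheme with local MSE about $(1-\rho^2)^2/(2B)$. Their lower bound, which also covers interaction, is about $(1-|\rho|)^2/(2B)$.

### 1.2 Our Contributions and Paper Organization

**Contribution One:** We split the error of **any estimator** into one term per coordinate, in such a way that the sketch length splits over the same terms (Lemma 1).

**Contribution Two:** We find the **exact trade-off between length and MSE** for asymmetric hashing, and a sketch that attains it (Theorem 2).

**Contribution Three:** We give a **single-letter formula at every positive rate** for locally minimax estimation with side information (Theorem 3). We solve it explicitly for a binary symmetric source (Corollary 1).

Section 2 treats sets, Section 3 treats general sources, and Section 4 discusses the scope of the results. The proofs are in Appendices A and B.

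## 2 Asymmetric Hashing in Detail

We measure length in nats, so that $B$ nats are $B/\ln 2$ bits. We identify sets with their indicator vectors. Fix constants $a,u,v>0$ and put
$$n=a+u,\qquad m=a+v,\qquad c=\frac{au}{n}.$$
The design point is $|X|=nN$, $|Y|=mN$ and $|X\cap Y|=aN$, where $N$ is large.

**Definition 1.** A *scheme of length $B$* has a shared random seed $\omega$, a sketch $M=M(X,\omega)$ that takes at most $e^B$ values for each $\omega$, and an estimator $T=T(M,Y,\omega)$. A pair $(X,Y)$ is *$\delta$-close* if
$$\frac{|X\cap Y|}{aN},\quad \frac{|X\setminus Y|}{uN},\quad \frac{|Y\setminus X|}{vN}\ \in[1-\delta,1+\delta].$$
The *risk* is the infimum over schemes of the maximum of $\mathbb E(T-|X\cap Y|)^2$ over $\delta$-close pairs.

In Theorems 2 and 3, we say that a quantity tends to a limit if its $\liminf$ and $\limsup$ as $N\to\infty$ both approach that limit as $\delta\to0$.

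A lower bound must handle sketches that mix the coordinates of $X$ arbitrarily, and estimators that mix those of $Y$. We fix $X$ and draw $Y_1,Y_2,\dots$ in turn. At draw $i$, the conditional mean of $T$ depends on the earlier coordinates through the values $Y_j$ already drawn. It depends on the later coordinates through the values $X_j$, which govern the remaining draws. It can depend on $X_i$ only through the sketch.

| Coordinate | $1,\dots,i-1$ | $i$ | $i+1,\dots,D$ |
|---|---|---|---|
| Stored set $X$ | only through $M$ | only through $M$ | used |
| Query $Y$ | used | being drawn | averaged out |

*Table 1: What the conditional mean of the estimator uses at draw $i$.*

**Lemma 1.** *Let $(X_i,Y_i)_{i\le D}$ be i.i.d. pairs over finite alphabets, independent of $\omega$. Let $M(X,\omega)$ take at most $e^B$ values for each $\omega$, and let $T(M,Y,\omega)$ be bounded. Define*
$$U_i=(\omega,\,M,\,Y_1,\dots,Y_{i-1},\,X_{i+1},\dots,X_D).$$

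*(a) $U_i-X_i-Y_i$ is a Markov chain, and $\sum_i I(U_i;X_i\mid Y_i)\le B$.*

*(b) There are bounded functions $w_i$ such that the martingale differences of $T$ for the filtration $\mathcal F_i=\sigma(\omega,X,Y_1,\dots,Y_i)$ are*
$$\Delta_i=w_i(U_i,Y_i)-\mathbb E[w_i(U_i,Y_i)\mid U_i,X_i].$$

*(c) If $\mathbb E[h(X_i,Y_i)\mid X_i]=0$, then $\mathbb E[T\,h(X_i,Y_i)]=\mathbb E[\Delta_i\,h(X_i,Y_i)]$.*

The proof is in Appendix A.1. Part (a) is the rate calculation of Wyner and Ziv [19], and auxiliary variables that join the past of one sequence to the future of another are familiar from coding converses [7]. The point of the lemma is that the same $U_i$ also accounts for the variance and for the derivative of the mean.

To state the trade-off, let $\mathrm{kl}(p,q)$ be the relative entropy between Bernoulli laws. For distinct $p_0,p_1\in(0,1)$, write $\bar p=(ap_1+vp_0)/m$. Define
$$V(R)=\min\left\{\frac{c\,p_1(1-p_1)+v\,p_0(1-p_0)}{(p_1-p_0)^2}\ :\ n\,\mathrm{kl}(p_1,p_0)-m\,\mathrm{kl}(\bar p,p_0)\le R\right\}.$$
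With $\varphi(r)=r\ln r-r+1$, also define
$$\psi(r)=n\,\varphi(r)-m\,\varphi\Big(\frac{ar+v}{m}\Big),\qquad \Lambda=\inf_{r>0,\ r\ne1}\frac{(cr+v)\,\psi(r)}{(r-1)^2}.$$

**Theorem 2.** *Suppose $D/N\to\infty$.*

*(i) If $B/N\to R\in(0,\infty)$, then $\mathrm{risk}/N\to V(R)$.*

*(ii) If $B/N\to0$ and $B/\ln N\to\infty$, then $B\cdot\mathrm{risk}/N^2\to\Lambda$.*

We prove this in Appendices A.2 to A.4. Giving $|X|$ to the estimator for free changes neither limit, since it is worth $O(\ln N)$ nats. The lower bounds also hold when the query is sketched too.

The following scheme attains both limits. Its parameters $L$, $H$ and the interval $\mathcal I$ are set in Appendix A.4.

> **Algorithm 1.**
>
> *Seed.* Independent subsets $Z_1,Z_2,\dots$ of $[D]$, each containing every element independently with probability $p_0$, and an independent random function $h:\mathbb N\to[H]$.
>
> *Sketch.* Let $k=\lfloor p_1|X|\rfloor$, and let $j$ be the first index with $|Z_j\cap X|=k$. Store $|X|$ and $h(j)$.
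>
> *Estimator.* Find the unique $l\le L$ with $h(l)=h(j)$ and $|Z_l\cap Y|\in\mathcal I$. If there is no unique such $l$, return $0$. Otherwise return
> $$\frac{|Z_l\cap Y|-p_0|Y|}{k/|X|-p_0},\quad\text{clipped to }[0,|Y|].$$

The set $Z_j$ is a membership filter with errors on both sides, as in [16]. Sending the index of an unusual sample is an idea used by Hadar and Shayevitz [9], and hashing that index is Wyner–Ziv binning [19, 8]. In regime (ii), $Z_j$ is a small sample of the universe in which stored elements appear $r=p_1/p_0$ times as often as other elements.

For sets of equal size, take $n=m=1$, so that $J=a/(2-a)$. To first order, the best product of length in bits and MSE for $J$ is then $\Lambda(1+J)^4/(4\ln2)$. Table 2 evaluates it.

| $J$ | Best $r$ | Optimal bits $\times$ MSE | $b$-bit minwise hashing, best $b$ |
|---|---|---|---|
| 0.05 | 19 | 0.127 | 0.375 |
| 0.2 | 2.9 | 0.277 | 0.823 |
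| 0.5 | 1.2 | 0.281 | 0.750 |
| 0.8 | 1.0 | 0.083 | 0.360 |

*Table 2: Rounded values of the formulas in Theorem 2(ii) and Theorem 1. The benchmark sketches both sets.*

The formula also shows the cost of small overlaps. For $n=m=1$, convexity gives $(1-a)\varphi\le\psi\le\varphi$. The ratio $\varphi(r)/(r-1)^2$ is decreasing and asymptotic to $(\ln r)/r$. Splitting the infimum at $r=1/a$, and testing $r=\ln(1/a)/a$, gives $\Lambda\sim a\ln(1/a)$ as $a\to0$.

## 3 Applying the Decomposition to Estimation with Side Information

Lemma 1 applies to any finite alphabets $\mathcal X,\mathcal Y$. Let $P_\theta(x,y)>0$ be continuously differentiable near $\theta_0\in\mathbb R^d$. Write $s(x,y)=\nabla_\theta\ln P_\theta(x,y)|_{\theta_0}$ for the score, and assume that the Fisher matrix $\mathbb E[ss^\top]$ is nonsingular. The target is a continuously differentiable real function $\Phi(\theta)$.

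There are $N$ i.i.d. pairs from $P_\theta$. A scheme compresses $X_1,\dots,X_N$ to $NR$ nats, using a shared seed, and its estimator also sees $Y_1,\dots,Y_N$. The risk is now the minimax MSE over the cube $\|\theta-\theta_0\|_\infty\le\delta$.

**Definition 2.** Let $(X,Y)\sim P_{\theta_0}$. For a Markov chain $U-X-Y$ and real functions $w,k$, put
$$\xi=w(U,Y)-\mathbb E[w(U,Y)\mid U,X]+k(X)-\mathbb Ek(X).$$
For $R>0$ and $e\in\mathbb R^d$, define
$$W(R,e)=\inf\big\{\mathbb E\xi^2\ :\ I(U;X\mid Y)\le R,\ \ \mathbb E[\xi\,s(X,Y)]=e\big\}.$$

**Theorem 3.** *For every $R>0$, we have $N\cdot\mathrm{risk}\to W(R,\nabla\Phi(\theta_0))$. In Definition 2 it suffices to let $U$ take $|\mathcal X|+d+2$ values.*

The proof is in Appendix B. The upper bound follows the approach of [20, 10]: quantize, bin, and send the joint type. The new part is the matching lower bound.

**Corollary 1.** *Let $P_\rho(x,y)=(1+\rho xy)/4$ on $\{\pm1\}^2$, with $|\rho|<1$, and let the target be $\rho$. Then $N\cdot\mathrm{risk}\to(1-\rho^2)/q$, where $q$ is the largest number in $(0,1]$ with*
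$$G(q):=\sum_{j\ge1}\frac{(1-\rho^{2j})\,q^j}{2j(2j-1)}\le R .$$

*Proof.* Here $s=(XY-\rho)/(1-\rho^2)$ and $\mathbb E[s\mid X]=0$, so we may take $k=0$. Since $Y$ is binary, $\xi=g(U)(Y-\rho X)$ for some $g$. Put $\zeta=\mathbb E[X\mid U]$. Then
$$\mathbb E[\xi s]=\mathbb E[g\zeta],\qquad \mathbb E\xi^2=(1-\rho^2)\,\mathbb Eg^2 .$$
By Cauchy–Schwarz, the best $g$ gives the value $(1-\rho^2)/\mathbb E\zeta^2$.

The power series of the binary entropy gives
$$I(U;X\mid Y)=I(U;X)-I(U;Y)=\mathbb E\,G(\zeta^2)\ge G(\mathbb E\zeta^2),$$
because $G$ is convex. Equality holds when $U$ is the output of a binary symmetric channel. $\square$

As $R\to0$, this variance is asymptotic to $(1-\rho^2)^2/(2R)$. Thus the constant achieved in [8] is the right one for one-way schemes at low rate.

## 4 Discussion and Conclusion

Theorem 2 gives a target against which any set sketch can be measured. It covers correlated permutations, parities and nonlinear estimators alike. None of them improves, to leading order, on counting how many query elements lie in one well chosen random subset.

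The reason is that the query is uncompressed. Given the stored data, its coordinates remain independent, so they can be drawn one at a time. Each draw behaves like a single-letter scheme, and the rates of these schemes add up to at most the sketch length.

**Limitations:** The results are asymptotic and local, so the optimal scheme is tuned to a design point. Far from that point, Algorithm 1 may fail to recover $j$. Storing $j$ itself and omitting the clipping gives an unbiased estimate for every query, and multiplies the leading term of the length by at most $n/u$. Algorithm 1 takes exponential time as stated. We do not determine the optimum when both sides are compressed or when interaction is allowed.

## References

1. T. D. Ahle. Minner: Improved similarity estimation and recall on MinHashed databases. Manuscript.
2. R. Ahlswede and M. V. Burnashev. On minimax estimation in the presence of side information about remote data. *Ann. Statist.*, 1990.
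3. C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory*, 2002.
4. A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
5. I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edition, 2011.
6. O. Ertl. SuperMinHash: A new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698.
7. S. I. Gel'fand and M. S. Pinsker. Coding for channel with random parameters. *Probl. Control Inf. Theory*, 1980.
8. U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
9. U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.
10. T. S. Han and S. Amari. Parameter estimation with multiterminal data compression. *IEEE Trans. Inf. Theory*, 1995.
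11. T. S. Han and S. Amari. Statistical inference under multiterminal data compression. *IEEE Trans. Inf. Theory*, 1998.
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
13. P. Li and A. C. König. $b$-bit minwise hashing. *WWW*, 2010.
14. X. Li and P. Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337.
15. M. Mitzenmacher, R. Pagh and N. Pham. Efficient estimation for high similarities using odd sketches. *WWW*, 2014.
16. R. Pagh and F. F. Rodler. Lossy dictionaries. *ESA*, 2001.
17. R. Pagh, M. Stöckel and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? *PODS*, 2014.
18. S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. *STOC*, 2021.
19. A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
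20. Z. Zhang and T. Berger. Estimation via compressed information. *IEEE Trans. Inf. Theory*, 1988.

## A Appendix: Proofs for Asymmetric Hashing

### A.1 Proof of Lemma 1

**(a)** The variable $U_i$ is a function of $(\omega,X,Y_{<i})$, and $Y_i$ is independent of this triple given $X_i$. This is the Markov property. Next,
$$B\ge I(X;M\mid Y,\omega)=\sum_i I(X_i;M\mid X_{>i},Y,\omega)=\sum_i I(X_i;M,X_{>i},Y_{\ne i},\omega\mid Y_i).$$
The last equality holds because $(X_{>i},Y_{\ne i},\omega)$ is independent of $(X_i,Y_i)$. Each final term is at least $I(X_i;U_i\mid Y_i)$.

**(b)** Averaging over the coordinates not yet drawn gives
$$\mathbb E[T\mid\mathcal F_i]=\sum_{y_{>i}}T\big(M,(Y_{\le i},y_{>i}),\omega\big)\prod_{j>i}P(y_j\mid X_j).$$
The right side is a function of $(U_i,Y_i)$, which we call $w_i$. Averaging it over $Y_i\sim P(\cdot\mid X_i)$ gives both $\mathbb E[T\mid\mathcal F_{i-1}]$ and $\mathbb E[w_i\mid U_i,X_i]$.

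**(c)** The variable $h(X_i,Y_i)$ is $\mathcal F_i$-measurable and has mean zero given $\mathcal F_{i-1}$. It is therefore orthogonal to $T-\mathbb E[T\mid\mathcal F_i]$ and to $\mathbb E[T\mid\mathcal F_{i-1}]$. $\square$

### A.2 Two Labels Are Enough

The lower bound will produce a label with law $P_1$ on stored elements and law $P_0$ on other elements. We first solve the resulting optimization over $(P_0,P_1)$.

Put $\sigma=c+v$, $t_0=c/\sigma$ and $\tau=t_0(1-t_0)$. Let
$$\mu=t_0P_1+(1-t_0)P_0,\qquad t=t_0\,\frac{dP_1}{d\mu}\in[0,1].$$
Then $\mathbb E_\mu t=t_0$. The densities of $P_1$ and $P_0$ with respect to $\mu$ are
$$\ell_1(t)=\frac t{t_0},\qquad \ell_0(t)=\frac{1-t}{1-t_0}.$$
With $\mathsf d(x,y)=x\ln(x/y)-x+y$, define for $z>0$
$$\Psi_z(t)=\min_{q>0}\big[a\,\mathsf d(\ell_1,q)+v\,\mathsf d(\ell_0,q)\big]+\min_{q>0}\big[u\,\mathsf d(\ell_1,q)+z\,\mathsf d(\ell_0,q)\big].$$
Each minimum is attained at the corresponding weighted average of $\ell_1$ and $\ell_0$. The function $\Psi_z$ is continuous on $[0,1]$, and as $z\to\infty$ it increases to
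$$\Psi(t)=n\,\mathsf d(\ell_1,\ell_0)-m\,\mathsf d\Big(\frac{a\ell_1+v\ell_0}{m},\ell_0\Big)=\ell_0\,\psi(\ell_1/\ell_0)\quad(t<1),\qquad\Psi(1)=\infty.$$
Finally, taking the supremum over laws of $t$ on $[0,1]$, let
$$F(R)=\sup\{\mathbb E(t-t_0)^2:\ \mathbb Et=t_0,\ \mathbb E\Psi(t)\le R\}.$$

**Lemma 2.**

*(a) If $P_0\ne P_1$, then every square integrable function $g$ of the label satisfies*
$$c\,\mathrm{Var}_1g+v\,\mathrm{Var}_0g\ \ge\ (\mathbb E_1g-\mathbb E_0g)^2\,\sigma\tau\Big(\frac{\tau}{\mathrm{Var}_\mu t}-1\Big).$$
*Equality holds when there are two labels.*

*(b) $F$ is positive and continuous on $(0,\infty)$. The minimum defining $V(R)$ is attained, and $V(R)=\sigma\tau(\tau/F(R)-1)$.*

*(c) As $z\to\infty$, $\lambda_z:=\inf_{t\ne t_0}\Psi_z(t)/(t-t_0)^2$ tends to $\Lambda/(\sigma\tau^2)>0$.*

*Proof.* **(a)** Draw $\chi\sim\mathrm{Bernoulli}(t_0)$ and then a label from $P_\chi$, so that $t=\mathbb E[\chi\mid\text{label}]$. Write $\kappa=\mathbb E_1g-\mathbb E_0g$. The left side equals $\sigma(\mathrm{Var}_\mu g-\tau\kappa^2)$. Also $\mathrm{Cov}(g,t)=\mathrm{Cov}(g,\chi)=\tau\kappa$, so Cauchy–Schwarz gives $\mathrm{Var}_\mu g\ge\tau^2\kappa^2/\mathrm{Var}_\mu t$. With two labels, $g$ is an affine function of $t$, and equality holds.

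**(b)** Differentiation gives $\psi''(r)=n(cr+v)/(r(ar+v))$. Since $c\ell_1+v\ell_0=\sigma$,
$$\Psi''(t)=\frac{\psi''(\ell_1/\ell_0)}{\tau^2\ell_0^3}=\frac{n\sigma}{\tau^2\,\ell_1\,\ell_0^2\,(a\ell_1+v\ell_0)}.\tag{1}$$
The factors in the denominator are positive and affine on $(0,1)$. Hence $\Psi''$ is strictly log-convex and takes each value at most twice. We also have $\Psi'(0+)=-\infty$ and $\Psi(t_0)=\Psi'(t_0)=0$.

The function $F$ is positive and concave on $(0,\infty)$, hence continuous there. Its supremum is attained, by weak compactness and lower semicontinuity of $\Psi$.

Now let the prescribed mean of $t$ vary as well as $R$. The optimal value is concave in this pair, and finite near $(t_0,R)$ because point masses are feasible. It therefore has a supergradient $(\nu_1,\nu_2)$ at $(t_0,R)$, with $\nu_2\ge0$. Comparing with point masses gives
$$f(t):=F(R)+\nu_1(t-t_0)+\nu_2(\Psi(t)-R)-(t-t_0)^2\ge0\qquad(0\le t<1).$$
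An optimal law has no mass at $1$ and satisfies $\mathbb Ef\le0$, so it is supported on the zeros of $f$.

If $\nu_2=0$, then $f$ is strictly concave and can vanish only at $0$. This contradicts $\mathbb Et=t_0$. Thus $\nu_2>0$, and $f(0)>0$ because $f'(0+)=-\infty$.

If $f$ had three zeros in $(0,1)$, then $f'$ would have at least five and $f''$ at least four. This contradicts (1). The optimal law is therefore supported on two interior points.

Such laws correspond exactly to pairs $P_0=\mathrm{Bernoulli}(p_0)$, $P_1=\mathrm{Bernoulli}(p_1)$ with distinct $p_0,p_1\in(0,1)$. For these pairs,
$$\mathbb E_\mu\Psi=n\,\mathrm{kl}(p_1,p_0)-m\,\mathrm{kl}(\bar p,p_0).$$
The equality case of (a) now gives the formula for $V(R)$.

**(c)** The ratios $\Psi_z(t)/(t-t_0)^2$ extend continuously to $[0,1]$ and increase to the extension of $\Psi(t)/(t-t_0)^2$. At $t_0$, this follows because the second minimum in $\Psi_z$ is $\frac{uz}{2(u+z)}(\ell_1-\ell_0)^2$ to second order.

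The minima of an increasing family of continuous functions on a compact set converge to the minimum of the limit. That minimum is positive by (1). Finally, with $r=\ell_1/\ell_0$, we have $t-t_0=\tau\ell_0(r-1)$ and $\ell_0=\sigma/(cr+v)$. Therefore
$$\frac{\sigma\tau^2\,\Psi(t)}{(t-t_0)^2}=\frac{(cr+v)\psi(r)}{(r-1)^2}.\qquad\square$$

### A.3 The Lower Bound in Theorem 2

Fix $\delta\in(0,1)$ and a scheme with worst-case MSE $\mathcal E$ on $\delta$-close pairs. We may assume $\mathcal E=O(N^2/B)=o(N^2)$, and we may clip $T$ to $[0,2aN]$. Write $A=|X\cap Y|=\sum_iX_iY_i$.

**A random instance.** Let the pairs $(X_i,Y_i)$ be i.i.d., with
$$\mathbb P(X_i=1)=\frac{nN}D,\qquad \mathbb P(Y_i=1\mid X_i=1)=\alpha,\qquad \mathbb P(Y_i=1\mid X_i=0)=\beta .$$
Let $(\alpha,\beta)$ range over the rectangle
$$\alpha\in\frac an\,[1-\eta,1+\eta],\qquad\beta\in\frac{vN}{D-nN}\,[1-\eta,1+\eta].$$
Write $N_{xy}=D\,\mathbb P(X_i=x,Y_i=y)$. Choose a constant $\eta>0$ so small that $N_{11},N_{10},N_{01}$ are within factors $1\pm\delta/2$ of $aN,uN,vN$.

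The instance is then $\delta$-close except with probability $e^{-\Omega(N)}$. Since $\mathbb EA^4=O(N^4)$, we have, uniformly over the rectangle,
$$\mathbb E(T-A)^2\le\mathcal E+o(1).\tag{2}$$

**The error.** Fix $(\alpha,\beta)$ and apply Lemma 1. Put $g_i=w_i(U_i,1)-w_i(U_i,0)$. The martingale differences of $T-A$ are
$$(g_i-X_i)\big(Y_i-\mathbb E[Y_i\mid X_i]\big).$$
Choose an independent uniform index $i\in[D]$, take $(i,U_i)$ as the label, and put $g=g_i$. Let $P_x$ be the law of the label given $X_i=x$. By orthogonality, for large $N$,
$$\begin{aligned}\mathbb E(T-A)^2&\ge nN\alpha(1-\alpha)\,\mathbb E_1(g-1)^2+(D-nN)\beta(1-\beta)\,\mathbb E_0g^2\\&\ge(1-\delta)^2N\big[c\,\mathbb E_1(g-1)^2+v\,\mathbb E_0g^2\big].\end{aligned}\tag{3}$$

**The length.** By Lemma 1(a),
$$B\ge\sum_{y\in\{0,1\}}\min_Q\sum_{x\in\{0,1\}}N_{xy}\,\mathrm{KL}(P_x\|Q).$$
For each fixed $z$ we have $N_{00}\ge zN$ once $N$ is large. Hence
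$$B\ge(1-\delta)N\,\mathbb E_\mu\Psi_z(t).\tag{4}$$

**The mean.** The scores of coordinate $i$ for $\alpha$ and $\beta$ are
$$\frac{X_i(Y_i-\alpha)}{\alpha(1-\alpha)}\qquad\text{and}\qquad\frac{(1-X_i)(Y_i-\beta)}{\beta(1-\beta)}.$$
Lemma 1(c) and $\mathbb EA=nN\alpha$ give
$$\partial_\alpha\mathbb E(T-A)=nN(\mathbb E_1g-1),\qquad\partial_\beta\mathbb E(T-A)=(D-nN)\,\mathbb E_0g .$$
By (2), $|\mathbb E(T-A)|=o(N)$ throughout the rectangle. Its sides have lengths $\Theta(1)$ and $\Theta(N/D)$. Integrating the two derivatives shows that the averages of $\mathbb E_1g-1$ and $\mathbb E_0g$ over the rectangle are both $o(1)$.

Now draw $(\alpha,\beta)$ uniformly from the rectangle and attach it to the label. It has the same law under $P_0$ and $P_1$, so the likelihood ratios are unchanged. Thus (3) and (4) survive averaging, and the new label satisfies $\mathbb E_1g-\mathbb E_0g=1+o(1)$. Lemma 2(a) gives
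$$\mathcal E+o(1)\ge(1-o(1))(1-\delta)^2\,N\sigma\tau\Big(\frac\tau{\mathrm{Var}_\mu t}-1\Big).\tag{5}$$

**Regime (i).** By (4), every weak limit point of the laws of $t$ satisfies $\mathbb E\Psi_z\le R/(1-\delta)$ for all $z$. By monotone convergence, it satisfies $\mathbb E\Psi\le R/(1-\delta)$. Hence $\limsup\mathrm{Var}_\mu t\le F(R/(1-\delta))$. By (5) and Lemma 2(b),
$$\liminf\mathcal E/N\ge(1-\delta)^2\,V\big(R/(1-\delta)\big).$$

**Regime (ii).** By (4), $\mathrm{Var}_\mu t\le B/((1-\delta)N\lambda_z)$. Since $B/N\to0$, (5) gives
$$\liminf B\mathcal E/N^2\ge(1-\delta)^3\sigma\tau^2\lambda_z.$$
By Lemma 2(c), the right side tends to $(1-\delta)^3\Lambda$ as $z\to\infty$.

Letting $\delta\to0$ proves both lower bounds. $\square$

### A.4 The Upper Bound in Theorem 2

Fix a small $\gamma>0$. In regime (i), fix $R'<R$ and take $(p_0,p_1)$ attaining $V(R')$. In regime (ii), fix $r>0$ with $r\ne1$, and take
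$$p_0=\frac{B}{N(\psi(r)+4\gamma)},\qquad p_1=rp_0 .$$
In both regimes, $S=Np_0$ satisfies $S/\ln N\to\infty$. Put
$$K_1=Nn\,\mathrm{kl}(p_1,p_0),\qquad K_2=Nm\,\mathrm{kl}(\bar p,p_0).$$
Run Algorithm 1 with
$$L=e^{K_1+\gamma S},\qquad H=\big\lceil e^{K_1-K_2+3\gamma S}\big\rceil,\qquad\mathcal I=[Nm\bar p-\gamma'S,\ Nm\bar p+\gamma'S].$$

The function $x\mapsto\mathrm{kl}(xp_0,p_0)/p_0$ is fixed in regime (i). In regime (ii) it converges to $\varphi$ uniformly on compact sets, so $K_1-K_2=(\psi(r)+o(1))S$. In both regimes, the length $K_1-K_2+3\gamma S+O(\ln N)$ is at most $B$ for small $\gamma$ and large $N$.

Fix a $\delta$-close pair with overlap $A$. The set $Z_j\cap X$ is a uniform $k$-subset of $X$, and $Z_j\setminus X$ is an independent sample at rate $p_0$. So $|Z_j\cap Y|$ is a hypergeometric variable plus an independent binomial variable. With $\tilde p=k/|X|$, the unclipped estimate computed from the true index $j$ is unbiased, with variance
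$$\frac{\frac{A(|X|-A)}{|X|-1}\,\tilde p(1-\tilde p)+(|Y|-A)\,p_0(1-p_0)}{(\tilde p-p_0)^2}.\tag{6}$$

Take $\gamma'$ small enough in terms of $\gamma$, and then $\delta$ small enough in terms of $\gamma'$. There are three ways to miss $j$.

**Case One: $j>L$.** Each draw succeeds with probability at least
$$\frac{e^{-|X|\,\mathrm{kl}(\tilde p,p_0)}}{|X|+1}\ge e^{-K_1-\gamma S/2}.$$
By Markov's inequality, this case has probability at most $e^{-\gamma S/2}$.

**Case Two: $|Z_j\cap Y|\notin\mathcal I$.** The mean of this count is $\Theta(S)$ and lies within $\gamma'S/2$ of the center of $\mathcal I$. Chernoff bounds, which also hold for sampling without replacement [12], give probability $e^{-\Omega(S)}$.

**Case Three: another index is accepted.** For each fixed $l$, the count $|Z_l\cap Y|$ is binomial. By the Chernoff bound, it lies in $\mathcal I$ with probability at most $e^{-K_2+\gamma S}$. The expected number of such $l\le L$ is at most $e^{K_1-K_2+2\gamma S}$. Since $h$ is independent of the subsets, this case has probability at most $e^{-\gamma S}$.

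The three cases add $O(N^2)e^{-\Omega(S)}=o(1)$ to the MSE, and clipping cannot increase the error.

In regime (i), (6) divided by $N$ tends to $V(R')$, and we let $R'\to R$. In regime (ii), (6) multiplied by $B/N^2$ tends to $(cr+v)(\psi(r)+4\gamma)/(r-1)^2$. We let $\gamma\to0$ and optimize over $r$. $\square$

Convexity of $\mathrm{kl}$ gives $K_2\le(a/n)K_1$. So storing $j$ itself, at leading cost $K_1$, loses at most the factor $n/u$ stated in Section 4.

## B Appendix: Proof of Theorem 3

### B.1 Properties of the Formula

The two parts of $\xi$ are orthogonal. Write $s^X=\mathbb E[s\mid X]$ and $s^Y=s-s^X$. Then
$$\mathbb E\xi^2=\mathbb E\,\mathrm{Var}(w\mid U,X)+\mathrm{Var}\,k(X),\qquad\mathbb E[\xi s]=\mathbb E[w\,s^Y]+\mathbb E[k\,s^X].\tag{7}$$

**Finitely many labels suffice.** Describe each value of $U$ by the posterior law of $X$ and the function $w(U,\cdot)$. The marginal law of $X$, the entropy $H(X\mid U,Y)$, and the two terms of (7) that involve $w$ are expectations of functions of this description. Together they form a vector of dimension $|\mathcal X|+d+1$.

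The mean of an integrable random vector lies in the convex hull of its range. By Carathéodory's theorem, $|\mathcal X|+d+2$ labels therefore reproduce all these quantities, whatever the original label space.

**$W$ is finite.** Let $U$ reveal $X$ with a small probability $\varepsilon$ and be blank otherwise. Put $h=e^\top\mathbb E[ss^\top]^{-1}s$. Take $k=\mathbb E[h\mid X]$, and let $w=h/\varepsilon$ when $X$ is revealed and $w=0$ otherwise. Then $\mathbb E[\xi s]=e$, and the rate is at most $\varepsilon\ln|\mathcal X|$.

**$W$ is continuous.** Mix two solutions by an independent coin recorded in $U$, and average their functions $k$. By (7), this shows that $W$ is jointly convex. Being finite, it is continuous on $(0,\infty)\times\mathbb R^d$.

### B.2 The Lower Bound

Let a scheme have worst-case MSE $\mathcal E$ on the cube. We may assume $N\mathcal E\le W(R,\nabla\Phi(\theta_0))+1$, and we may clip $T$ to the range of $\Phi$ on the cube.

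Fix $\theta$ in the cube, and apply Lemma 1 under $P_\theta$ with $D=N$. For an independent uniform index $i$, put
$$U=(i,U_i),\qquad w=Nw_i,\qquad k(x)=\sum_{l=1}^N\big(\mathbb E_\theta[T\mid X_l=x]-\mathbb E_\theta T\big).$$
Let $\xi_\theta$ be the resulting variable of Definition 2, centered under $P_\theta$. Lemma 1(b) gives
$$\mathbb E_\theta\mathrm{Var}(w\mid U,X_i)=N\,\mathbb E_\theta\mathrm{Var}(T\mid\mathcal F_0).$$
The centered projections of $T$ onto the independent variables $X_l$ are orthogonal. With Cauchy–Schwarz, this gives $\mathrm{Var}_\theta k\le N\,\mathrm{Var}_\theta\,\mathbb E[T\mid\mathcal F_0]$.

Let $s_\theta$ be the score at $\theta$, so that $\nabla\mathbb E_\theta T=\sum_l\mathbb E_\theta[T\,s_\theta(X_l,Y_l)]$. Split each score as in (7), and apply Lemma 1(c) to its second part. Altogether,
$$I_\theta(U;X\mid Y)\le R,\qquad\mathbb E_\theta\xi_\theta^2\le N\mathcal E,\qquad\mathbb E_\theta[\xi_\theta s_\theta]=\nabla\mathbb E_\theta T .$$

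Next use the same channel from $X$ to $U$, and the same $w$ and $k$, under $P_{\theta_0}$. There is $\eta=\eta(\delta)\to0$ such that, throughout the cube, $|P_{\theta_0}/P_\theta-1|\le\eta$ and both parts of the score move by at most $\eta$.

The rate equals $\sum_y\min_Q\sum_xP(x,y)\,\mathrm{KL}(P_{U\mid x}\|Q)$. Each variance in (7) is a minimum of expected squares. So these quantities grow by a factor of at most $1+\eta$.

The second identity in (7) is unchanged when $w$ and $k$ are replaced by their versions centered under $P_\theta$. By Cauchy–Schwarz, its value moves by $O(\eta\sqrt{N\mathcal E})=O(\eta)$.

Hence, for every $\theta$ in the cube, $\nabla\mathbb E_\theta T$ lies within $O(\eta)$ of the convex set
$$\{e:\ W((1+\eta)R,e)\le(1+\eta)N\mathcal E\}.$$
The same is true of the average of $\nabla\mathbb E_\theta T$ over the cube. Since $|\mathbb E_\theta T-\Phi(\theta)|\le\sqrt{\mathcal E}$, that average differs from the average of $\nabla\Phi$ by $O(\sqrt{\mathcal E}/\delta)$. Let $N\to\infty$ and then $\delta\to0$. Continuity of $W$ gives the lower bound.

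### B.3 The Upper Bound

Fix $R'<R$ and a finite $(U,w,k)$ that is feasible for $W(R',\nabla\Phi(\theta_0))$. Information quantities below are evaluated at $\theta_0$, and $\gamma>0$ is small.

We use the following fact from the method of types [5, Chapter 2]. A uniform sequence of a given type has a prescribed compatible joint type with a fixed sequence with probability $e^{-N\hat I+O(\ln N)}$, where $\hat I$ is the mutual information of that joint type. There are only polynomially many types.

**The message.** The encoder passes $X_1,\dots,X_N$ through the channel $P_{U\mid X}$ and records the joint type of input and output. For each type on the label alphabet, the seed lists independent uniform sequences of that type. The encoder takes the first listed sequence that has the recorded joint type with its data. Call this sequence $(U_1,\dots,U_N)$, and call its index $j$.

Given the data and the joint type, both this sequence and the channel output are uniform on the same set. Hence the triples $(U_i,X_i,Y_i)$ are exactly i.i.d. under every $P_\theta$. This simulation step is from [3].

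The encoder sends the joint type, the first $\lceil\gamma N\rceil$ symbols $X_i$, and an independent random hash of $j$ of length $N(I(U;X)-I(U;Y)+4\gamma)$. Since $I(U;X)-I(U;Y)=I(U;X\mid Y)\le R'$, the total is at most $NR$ for small $\gamma$ and large $N$.

**Recovering the labels.** The decoder searches the indices up to $e^{N(I(U;X)+2\gamma)}$. It accepts an index if the hash matches and the sequence has empirical mutual information at least $I(U;Y)-\gamma$ with $Y_1,\dots,Y_N$.

For small $\delta$, both empirical mutual informations of the true sequence are within $\gamma$ of their values at $\theta_0$, except with probability $e^{-\Omega(N)}$. So $j$ is in range and accepted, except with probability $e^{-\Omega(N)}$.

The lists are independent of the data and of the recorded type. The expected number of other accepted indices is therefore at most $e^{-\gamma N+O(\ln N)}$. On failure the decoder returns $\Phi(\theta_0)$. All estimates are bounded, so decoding errors add $o(1/N)$ to the MSE.

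**The estimate.** The decoder can compute $\bar\xi=\frac1N\sum_i\xi(U_i,X_i,Y_i)$. It knows each $w(U_i,Y_i)$, and the remaining terms depend only on the transmitted type.

Let $\hat\theta$ be a point of the cube for which $P_{\hat\theta}$ is closest to the empirical law of the first $\lceil\gamma N\rceil$ pairs. The map $\theta\mapsto P_\theta$ has injective derivative at $\theta_0$. So $\mathbb E_\theta\|\hat\theta-\theta\|^2=O(1/(\gamma N))$, uniformly for small $\delta$.

Put $b(\theta)=\Phi(\theta_0)+\mathbb E_\theta\xi-\Phi(\theta)$, and return $T=\Phi(\theta_0)+\bar\xi-b(\hat\theta)$. Then
$$T-\Phi(\theta)=(\bar\xi-\mathbb E_\theta\xi)-\big(b(\hat\theta)-b(\theta)\big).$$
The first term has mean square $\mathrm{Var}_\theta(\xi)/N$. Since $\nabla b(\theta_0)=\mathbb E[\xi s]-\nabla\Phi(\theta_0)=0$, the Lipschitz constant of $b$ on the cube tends to zero with $\delta$.

Thus $N$ times the worst-case MSE tends to $\mathbb E\xi^2$. Optimizing over $(U,w,k)$ and letting $R'\to R$ completes the proof. $\square$
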